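# A short convergence proof for relaxed alternating projection methods

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $A,B$ be nonempty closed convex subsets of a real Hilbert space, possibly disjoint, whose distance is attained. Cegielski and Suchocka proved that the iteration $x_{k+1}=P_A(x_k+\lambda_k\sigma_k(P_AP_Bx_k-x_k))$, with $x_0\in A$ and $\lambda_k\in[\varepsilon,2-\varepsilon]$, converges weakly to a fixed point of $P_AP_B$ for two choices of the step sizes $\sigma_k$, one for general $A$ and one for affine $A$. We derive both cases of their theorem from a single elementary inequality. The proof needs no estimates of angles, no firm nonexpansivity and no demiclosedness principle. For affine $A$ it also covers a step size which is at least as long as both original ones.

**Key words:** relaxed alternating projections, inconsistent feasibility problem, Fejér monotone sequence, weak convergence

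## 1. Introduction

Throughout, $A$ and $B$ are nonempty closed convex subsets of a real Hilbert space $\mathcal H$, and the distance
$$\delta=\inf\{\|y-w\|: y\in A,\ w\in B\}$$
is assumed to be attained. We allow $\delta>0$. The problem is to find an element of the nonempty set
$$S=\{z\in A: d(z,B)=\delta\},\tag{1}$$
where $d(z,B)$ is the distance from $z$ to $B$.

The metric projection $P_D$ onto a nonempty closed convex set $D$ satisfies
$$\langle u-P_Du,\ y-P_Du\rangle\le 0\qquad\text{for all }u\in\mathcal H,\ y\in D.\tag{2}$$
In particular, $\|P_Du-y\|\le\|u-y\|$ for $y\in D$, and $u-P_Du$ is orthogonal to $D-D$ if $D$ is affine.

Put $T=P_AP_B$. If $z\in S$, then no point of $A$ is closer to $P_Bz$ than $z$ is, so $Tz=z$. Cheney and Goldstein showed that in fact $S=\operatorname{Fix}T$ [CG59, Theorem 2]. Our assumption is thus equivalent to $\operatorname{Fix}T\ne\emptyset$, but we use only the inclusion $S\subset\operatorname{Fix}T$ just observed.

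The *relaxed alternating projection method* (RAP-method) is the iteration
$$x_0\in A,\qquad x_{k+1}=P_A\big(x_k+\lambda_k\sigma_k(Tx_k-x_k)\big).\tag{3}$$
For $\lambda_k=\sigma_k=1$ this is von Neumann's method. For intersecting sets, longer steps go back to Gurin, Polyak and Raik [GPR67]. They were developed for affine $A$ in [BCK06] and for compositions of cutter operators with a common fixed point in [CC12]. Cegielski and Suchocka [CS08] allowed $A\cap B=\emptyset$ and introduced the step sizes
$$\sigma_k=\frac{\|Tx_k-P_Bx_k\|^2-\tilde\delta_k\|P_Bx_k-x_k\|+\langle P_Bx_k-x_k,\,Tx_k-x_k\rangle}{\|Tx_k-x_k\|^2}\tag{4}$$
and, for affine $A$,
$$\sigma_k=1+\frac{(\|Tx_k-P_Bx_k\|-\tilde\delta_k)^2}{\|Tx_k-x_k\|^2}.\tag{5}$$
Here $\tilde\delta_k$ is any number in $[\delta,\|Tx_k-P_Bx_k\|]$, and $\sigma_k=1$ by convention whenever $Tx_k=x_k$. Their main result [CS08, Theorem 15] is the weak convergence of (3) to a fixed point of $T$ in both cases, provided that $\lambda_k\in[\varepsilon,2-\varepsilon]$ for some $\varepsilon>0$.

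Besides a basic estimate [CS08, Lemma 2], their proof has three separate ingredients:

- a trigonometric lower bound for (4) [CS08, Lemma 3];
- a strengthened firm nonexpansivity of $T$ on an affine $A$, obtained by a long expansion of scalar products [CS08, Lemma 11];
- the demiclosedness principle, which identifies the weak cluster points.

We show that all three can be omitted. We start from the same two instances of (2) as [CS08, Lemma 2], but postpone the Cauchy–Schwarz inequality and keep the vector $z-P_Bz$. The affine case then reduces to an orthogonality relation. Completing one square bounds (4) from below and also gives $d(x_k,B)\to\delta$, which locates the cluster points.

For $\delta=\tilde\delta_k=0$, the identity behind this square was used by Cegielski and Censor [CC12, Lemma 7 and equality (22)], whose argument requires a common fixed point. The Fejér estimate in Section 4 is standard, and the uniqueness argument which ends the proof is Opial's [Opi67]. Both are written out. Generalized relaxations are also treated in the monograph [Ceg12]; the comparisons made here are with the texts of [CS08] and [CC12].

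Section 2 contains the basic inequality and the estimates for (4), and Section 3 treats (5). In Section 4 we prove the convergence theorem (Theorem 4) and note a longer step size for affine $A$.

## 2. A basic inequality for alternating projections

For $x\in A$ write
$$a=x-P_Bx,\qquad c=Tx-P_Bx,\qquad b=a-c=x-Tx.$$
Thus $\|a\|=d(x,B)$ and $\|c\|\ge\delta$. For $z\in S$ write $v=z-P_Bz$, so that $\|v\|=\delta$.

**Lemma 1** *Let $x\in A$ and $z\in S$. Then*
$$\langle x-z,b\rangle\ \ge\ \|b\|^2+\langle a,c-v\rangle.\tag{6}$$

**Proof.** Inequality (2) for $P_A(P_Bx)$ gives $\langle Tx-z,c\rangle\le0$, and for $P_Bx$ it gives $\langle P_Bx-P_Bz,a\rangle\ge0$. Since $Tx-z=(c-v)+(P_Bx-P_Bz)$, we obtain
$$\langle Tx-z,b\rangle\ \ge\ \langle Tx-z,a\rangle\ \ge\ \langle c-v,a\rangle.$$
Now add $\langle x-Tx,b\rangle=\|b\|^2$. ∎

The middle term in the next lemma is the numerator of (4) when $x=x_k$ and $t=\tilde\delta_k$.

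**Lemma 2** *Let $x\in A$, $z\in S$ and $t\in[\delta,\|c\|]$. Then*
$$\langle x-z,b\rangle\ \ge\ \|c\|^2-t\|a\|+\langle a,b\rangle\ \ge\ \tfrac12\|b\|^2+\tfrac12(\|a\|-t)^2.\tag{7}$$

**Proof.** We have
$$\|b\|^2+\langle a,c\rangle=\|c\|^2+\langle a,b\rangle=\tfrac12\big(\|a\|^2+\|b\|^2+\|c\|^2\big),$$
because each expression equals $\|a\|^2-\langle a,c\rangle+\|c\|^2$. The first equality, together with (6) and $\langle a,v\rangle\le t\|a\|$, gives the left inequality in (7). The second equality, together with $\|c\|\ge t$, gives the right one. ∎

## 3. The basic inequality for closed and affine $A$

**Lemma 3** *Let $A$ be a closed affine subspace, and let $x\in A$, $z\in S$ and $t\in[\delta,\|c\|]$. Then*
$$\langle x-z,b\rangle\ \ge\ \|b\|^2+\|c\|(\|c\|-t)\ \ge\ \|b\|^2+(\|c\|-t)^2.\tag{8}$$

**Proof.** Both $c=P_A(P_Bx)-P_Bx$ and $v=P_A(P_Bz)-P_Bz$ are orthogonal to $b\in A-A$. Since $a=b+c$, the last term of (6) is
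$$\langle a,c-v\rangle=\langle c,c-v\rangle\ \ge\ \|c\|(\|c\|-t)\ \ge\ (\|c\|-t)^2,$$
where we used $\|v\|\le t\le\|c\|$. ∎

## 4. Weak convergence of the RAP-method

**Theorem 4 (Cegielski and Suchocka, 2008)** *Let $A,B\subset\mathcal H$ be nonempty closed convex sets whose distance $\delta$ is attained. Let $(x_k)$ be generated by (3), with $\lambda_k\in[\varepsilon,2-\varepsilon]$ for some $\varepsilon>0$ and $\tilde\delta_k\in[\delta,\|Tx_k-P_Bx_k\|]$. Suppose that either*

*(i) $\sigma_k$ is given by (4), or*

*(ii) $A$ is a closed affine subspace and $\sigma_k$ is given by (5).*

*Then $(x_k)$ converges weakly to a point of $\operatorname{Fix}T$.*

**Proof.** Let $z\in S$ and $b_k=x_k-Tx_k$. Apply Lemma 2 in case (i), and Lemma 3 in case (ii), with $x=x_k$ and $t=\tilde\delta_k$. This gives
$$\langle x_k-z,b_k\rangle\ge\sigma_k\|b_k\|^2\qquad\text{and}\qquad\sigma_k\ge\tfrac12,\tag{9}$$
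both statements being trivial if $b_k=0$. Since $z\in A$, it follows that
$$\begin{aligned}
\|x_{k+1}-z\|^2&\le\|x_k-z-\lambda_k\sigma_kb_k\|^2\\
&\le\|x_k-z\|^2-\lambda_k(2-\lambda_k)\sigma_k^2\|b_k\|^2\\
&\le\|x_k-z\|^2-\tfrac14\varepsilon^2\|b_k\|^2.
\end{aligned}$$
Hence $(\|x_k-z\|)$ converges for every $z\in S$, the sequence $(x_k)$ is bounded, and $b_k\to0$. In either case, Lemma 2 with $t=\delta$ now yields
$$\big(d(x_k,B)-\delta\big)^2\le2\langle x_k-z,b_k\rangle\to0.$$
The set $A$ is weakly closed, and the continuous convex function $d(\cdot,B)$ is weakly lower semicontinuous. Therefore every weak cluster point of $(x_k)$ lies in $S$.

Let $y,y'$ be two such points. Then
$$2\langle x_k,y-y'\rangle=\|x_k-y'\|^2-\|x_k-y\|^2+\|y\|^2-\|y'\|^2$$
converges. Taking the limit along subsequences which converge weakly to $y$ and to $y'$, we get $\langle y,y-y'\rangle=\langle y',y-y'\rangle$, that is, $y=y'$. The bounded sequence $(x_k)$ thus has exactly one weak cluster point, and converges weakly to this point of $S\subset\operatorname{Fix}T$. ∎

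The step sizes entered this proof only through (9). The first inequality in (8) therefore gives a further result.

**Corollary 5** *Case (ii) of Theorem 4 remains true if, for $Tx_k\neq x_k$, the step size (5) is replaced by*
$$\sigma_k=1+\frac{\|Tx_k-P_Bx_k\|\,\big(\|Tx_k-P_Bx_k\|-\tilde\delta_k\big)}{\|Tx_k-x_k\|^2}.\tag{10}$$

**Proof.** We have $\sigma_k\ge1$, and Lemma 3 gives the first statement in (9). ∎

**Remark 6** Let $A$ be affine, $x=x_k\notin\operatorname{Fix}T$ and $t=\tilde\delta_k$. Then $\langle a,c\rangle=\|c\|^2$ and $\|a\|\ge\|c\|$. The step size (10) exceeds (4) and (5) by the nonnegative amounts
$$\frac{t(\|a\|-\|c\|)}{\|b\|^2}\qquad\text{and}\qquad\frac{t(\|c\|-t)}{\|b\|^2},$$
respectively. For $t=\delta=0$, all three reduce to the step size $\|a\|^2/\|b\|^2$ of [BCK06].
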